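# Weighted target set selection on cubic and planar graphs: The limits of tight formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

On trees and cycles, the weighted target set selection (WTSS) problem has a fast algorithm, a tight and compact linear formulation, and an explicit polytope with small coefficients. We show that on planar cubic graphs with all thresholds equal to two, only polynomial-time solvability survives. Tight extended formulations have worst-case size $2^{\Theta(\sqrt n)}$, and facets can require integer coefficients of magnitude $2^{\Omega(n)}$. The obstruction is not confined to specially built instances. For every triangle-free planar graph of treewidth $w$ in which each threshold is one less than the degree, the smallest tight formulation has size between $2^{\Omega(w)}$ and $2^{O(w)}n$. A family of such instances therefore has tight and compact formulations if and only if its treewidth is $O(\log n)$. Two examples show that the lower bound fails if either the condition on triangles or the condition on thresholds is dropped.

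**KEYWORDS**

cubic graphs, extension complexity, feedback vertex set, planar graphs, polytope, target set selection

## 1 | INTRODUCTION

Target set selection, studied by Chen [5], models the choice of early adopters in a social network. An instance consists of a simple graph $G=(V,E)$ with $n$ nodes and integer thresholds $1\le g_i\le \deg(i)$. A set $S\subseteq V$ is activated first. After that, a node $i$ becomes active once $g_i$ of its neighbors are active. We call $S$ a *target set* if every node eventually becomes active. Given positive weights $b_i$, the weighted target set selection (WTSS) problem asks for a target set of least weight.

Let $P(G,g)$ be the convex hull of the incidence vectors of target sets. An extended formulation is *tight* if it projects onto $P(G,g)$. Its *size* is its number of inequalities, and it is *compact* if the size is polynomial in $n$. The least size of a tight formulation is the extension complexity $\operatorname{xc}(P(G,g))$.

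Raghavan and Zhang [20] obtained three kinds of results for trees and cycles: linear-time algorithms, tight formulations of linear size, and complete descriptions of the polytope. The coefficients of the variables in those descriptions are bounded by the maximum degree. Their purpose was to learn from polynomially solvable cases, and their tree formulation underlies a branch-and-cut method for arbitrary graphs [19]. They proposed studying the polytope on more complex graphs. We determine how far this can go in a natural next case.

Cycles are the connected 2-regular graphs. On cubic (3-regular) graphs, uniform threshold one is trivial and uniform threshold three is the NP-hard vertex cover problem. This leaves threshold two, the majority rule. Its unweighted version is polynomially solvable by a theorem of Ueno et al. [23]; see also Kynčl et al. [14]. The algorithm of Iwata and Kobayashi [12] extends this to weights.

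Several lower bounds on extension complexity already apply to the WTSS problem. Fiorini et al. [9], Avis and Tiwary [3], and Pelleriti and Pokutta [18] proved such bounds for stable sets, and hence for the NP-hard case $g_i=\deg(i)$. Rothvoss [21] proved that the perfect matching polytope of $K_m$, for even $m$, has extension complexity $2^{\Omega(m)}$. His bound transfers to the nonplanar instances obtained by subdividing each edge of $K_m$, with threshold one on the old nodes and two on the new ones. On planar graphs, in contrast, perfect matchings have a compact formulation [4].

The closest result in form to ours is that of Aboulker et al. [1]. They showed that treewidth governs the extension complexity of the correlation polytope in proper minor-closed classes. We borrow their plan of placing a planar gadget in a large grid. Their optimization problem is NP-hard on planar graphs, whereas our gadget lies in a polynomially solvable class and must be found as an *induced* subdivision. Unbounded facet coefficients are known for some relatives of the matching polytope [6, 17]. We know of no published lower bound of either kind for threshold two on planar cubic graphs.

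### 1.1 | Contributions and organization of the paper

Section 2 explains why threshold two on cubic graphs is polynomially solvable. Section 3 contains the main result. We construct a planar graph with maximum degree three and $2m^2+m$ nodes whose polytope, for thresholds $g_i=\deg(i)-1$, has the matching polytope of $K_m$ as a face. We then find this face, with $m=\Omega(w)$, in every triangle-free planar instance with these thresholds and treewidth $w$. Dynamic programming gives an upper bound of the same exponential order.

Section 4 uses the same construction to produce facets with exponentially large coefficients, even on planar cubic graphs of bounded treewidth. Section 5 examines the hypotheses. On triangle-free cubic graphs, planarity can be dropped at the price of a weaker exponent. Triangles, or threshold two at nodes of degree four, can restore compact formulations at treewidth $\Theta(\sqrt n)$. Section 6 concludes.

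## 2 | POLYNOMIAL-TIME ALGORITHM FOR THRESHOLD TWO ON CUBIC GRAPHS

Suppose that $g_i=\deg(i)-1$ for all $i$. The nodes of a cycle that avoids $S$ never become active. Conversely, every node that stays inactive has two neighbors that stay inactive, so if there are such nodes they contain a cycle. This gives the well-known fact that $S$ is a target set exactly when $G-S$ is a forest, that is, when $S$ is a *feedback vertex set*. For any graph $G$, we write $P(G)$ for the convex hull of its feedback vertex sets.

The next statement combines the approach of [23] with the algorithm of [12].

**Proposition 1.** *The WTSS problem on cubic graphs with all thresholds two can be solved in polynomial time.*

*Proof.* Take a matrix over $GF(2)$ whose rows are a basis of the cycle space, and let $\xi_e$ be the column of edge $e$. A set $S$ is a feedback vertex set exactly when the columns of the edges meeting $S$ span the column space. The three columns at a node sum to zero, so their span has dimension at most two.

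For each node $v$, offer each of its three columns as a single item of cost $b_v$. Also offer two of them together as a pair of cost $b_v$. If a basis is assembled from these items, the nodes involved form a feedback vertex set of no greater cost. Conversely, add the nodes of a feedback vertex set one at a time. Each raises the dimension by zero, one or two, and we take nothing, a single item or the pair accordingly. Thus the cheapest such basis gives the optimum.

For each possible number $s$ of single items, add $s$ new coordinates and pair each single item with each new unit vector. We now need a minimum-weight basis that is a union of pairs. Iwata and Kobayashi [12] solve this problem in polynomial time. ■

## 3 | EXTENDED FORMULATIONS ON PLANAR GRAPHS

Extension complexity does not increase on passing to a face, and affine isomorphisms preserve it. Supersets of target sets are target sets, so a point of $[0,1]^V$ that dominates a point of $P(G,g)$ belongs to $P(G,g)$. It follows that a linear program with $x\ge0$ that has the correct value for all positive weights can be made tight with $2n$ more inequalities. Our lower bounds therefore cover such programs as well.

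**Proposition 2.** *Let $J'$ be an induced subgraph of $G$ that is a subdivision of a graph $J$. Suppose that $g_i=\deg_G(i)-1$ on $J'$. Then fixing $x_i=1$ outside $J'$ and $x_i=0$ on the subdividing nodes defines a face of $P(G,g)$ that equals $P(J)$ in the remaining coordinates.*

*Proof.* By the argument in Section 2, a set containing all nodes outside $J'$ is a target set exactly when it meets every cycle of $J'$. ■

### 3.1 | A face that is a matching polytope

Let $H$ be a graph on $\{1,\dots,m\}$. Let $h$ be a nondecreasing integer function with $j\le h(j)\le m$, such that $i\le h(j)$ for every edge $ij$ of $H$ with $i>j$. In this section $h\equiv m$ suffices. Section 4 uses other choices.

We build a graph $J(H,h)$ from four parts; see Figure 1.

- The *frame* is a path $f_m,\dots,f_1,f'_1,\dots,f'_m$.
- For each pair with $j<i\le h(j)$, *cell* $(i,j)$ is a 4-cycle $l_{ij},u_{ij},r_{ij},d_{ij}$ (left, up, right, down).
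- *Row* $i$ is a chain consisting of $f_i$, the cells $(i,j)$ in increasing order of $j$, a new node $d_{ii}$, and $f'_i$. Consecutive members are joined by an edge. The chain enters each cell at $l_{ij}$ and leaves it at $r_{ij}$.
- For each cell $(i,j)$, an edge called a *link* joins $d_{i-1,j}$ to $u_{ij}$.

The last node $p_j=d_{h(j),j}$ of column $j$ is its *terminal*. All degrees are two or three, and terminals have degree two.

```
 +-----------------------------------+
 f1------d11-------------------------f1'
 |        |                          |
 |        u                          |
 |       / \                         |
 f2-----l   r------d22---------------f2'
 |       \ /        |                |
 |        d         |                |
 |        |         |                |
 |        u         u                |
 |       / \       / \               |
 f3-----l   r-----l   r------d33-----f3'
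         \ /       \ /
          d         d
```

**FIGURE 1** The graph $J(H,h)$ for $m=3$ and $h\equiv3$

The graph can be drawn along the lines of a grid of side $O(m)$, with the second coordinate increasing downward. Draw cell $(i,j)$ as the square of side two centered at $(4j,4i)$, with its nodes at the midpoints of the sides. Put $f_i$, $d_{ii}$ and $f_i'$ at $(0,4i)$, $(4i,4i)$ and $(4m+2,4i)$, and route $f_1f_1'$ along height zero. Since $h$ is nondecreasing, the cells of each row occupy consecutive columns, and there are no crossings.

Consider the following equations:

$$x(v)=0\quad\text{for all frame nodes, all } r_{ij},\text{ and all } l_{ij}\text{ with } ij\notin E(H), \tag{1}$$

$$x(l_{ij})+x(u_{ij})+x(d_{ij})=1\quad\text{for every cell}, \tag{2}$$

$$x(d_{ii})+\sum_j x(l_{ij})=1\quad\text{for every row}, \tag{3}$$

$$x(d_{i-1,j})+x(u_{ij})=1\quad\text{for every link}. \tag{4}$$

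A cell acts as a crossing. The choice between $u_{ij}$ and $d_{ij}$ carries information down the column, and either choice leaves the row connected.

**Theorem 1.** *Equations (1)–(4) define a face of $P(J(H,h))$ that is affinely isomorphic to the matching polytope of $H$. The vertex $S_M$ corresponding to a matching $M$ has the following properties:*

1. *$l_{ij}\in S_M$ if and only if $ij\in M$;*
2. *$p_j\in S_M$ if and only if $M$ leaves $j$ uncovered;*
3. *$J(H,h)-S_M$ is a tree.*

*Proof.* We impose the equations in order. At each stage we show that the corresponding "$\ge$" inequalities are valid on the face obtained so far.

This is clear for (1). It holds for (2) because each cell is a cycle and $r_{ij}$ is not selected.

Let $S$ satisfy (1) and (2). What remains of each cell is a path containing $r_{ij}$. If $S$ contains neither $d_{ii}$ nor any $l_{ij}$, then row $i$ still joins $f_i$ to $f_i'$ and closes a cycle with the frame. This proves validity for (3).

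Now let $S$ satisfy (1)–(3), and ignore the links. Each row splits into two trees, one attached to the frame at $f_i$ and the other at $f'_i$. Hence the unselected nodes form a single tree. A link with both ends unselected would close a cycle, which proves validity for (4). If (4) holds, no link survives. So every binary solution of (1)–(4) is a feedback vertex set whose removal leaves a tree.

It remains to solve the equations. Put $y_{ij}=y_{ji}=x(l_{ij})$ for the edges of $H$, and $y_{ij}=0$ for all other pairs. Equations (2) and (4) give $x(d_{ij})=x(d_{i-1,j})-y_{ij}$. Thus, given (1), equations (2)–(4) are equivalent to

$$x(d_{ij})=1-\sum_{k\le i}y_{jk},\qquad x(u_{ij})=\sum_{k<i}y_{jk}. \tag{5}$$

So $x$ is an injective affine function of $y$, and it is binary exactly when $y$ is the incidence vector of a matching. Taking $i=h(j)$ in (5) gives property 2. ■

### 3.2 | Finding the face in a given graph

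We need one structural fact and one upper bound. Both are derived from standard tools for planar graphs.

**Proposition 3.** *There is a constant $c_0$ with the following property. Let $J$ be a minor of the $N\times N$ grid with all degrees two or three. Then every triangle-free planar graph of treewidth at least $c_0N$ contains an induced subdivision of $J$.*

*Proof.* See Appendix A. ■

**Proposition 4.** *Every planar graph $G$ with $n$ nodes and treewidth $w\ge1$ satisfies $\operatorname{xc}(P(G))\le 2^{O(w)}n$.*

*Proof.* See Appendix B. ■

**Theorem 2.** *There are constants $c,C>0$ such that the following holds. Let $G$ be a triangle-free planar graph with $n$ nodes, minimum degree at least two and treewidth $w$, and let $g_i=\deg(i)-1$ for all $i$. Then*

$$2^{cw}\le \operatorname{xc}(P(G,g))\le 2^{Cw}n.$$

*In particular, a family of such instances has tight and compact extended formulations if and only if $w=O(\log n)$.*

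*Proof.* The upper bound is Proposition 4. For the lower bound, let $J=J(K_m,h)$ with $h\equiv m$. The drawing above shows that $J$ is a minor of a grid of side $O(m)$. For large $w$, Proposition 3 gives an induced subdivision of $J$ in $G$ for some even $m=\Omega(w)$.

By Proposition 2 and Theorem 1, a face of $P(G,g)$ is isomorphic to the matching polytope of $K_m$. The perfect matching polytope is a face of that polytope, and it has extension complexity $2^{\Omega(m)}$ [21]. Bounded values of $w$ are covered by decreasing $c$, since $\operatorname{xc}(P(G,g))\ge2$. ■

**Corollary 1.** *On planar cubic graphs with all thresholds two, the extension complexity is always $2^{O(\sqrt n)}$, and it is $2^{\Omega(\sqrt n)}$ for an infinite family.*

*Proof.* Planar graphs have treewidth $O(\sqrt n)$, so Proposition 4 gives the upper bound. The graph $J$ in the preceding proof has $2m^2+m$ nodes. For each of its nodes of degree two, take a copy of $K_4$ with one subdivided edge and join the node to the subdividing node. This *cubic completion* is planar, has $O(m^2)$ nodes, and contains $J$ as an induced subgraph. Apply Proposition 2, Theorem 1 and [21]. ■

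The lower bound $2^{\Omega(\sqrt n)}$ also holds for the $N\times N$ hexagonal grid with interior thresholds two, and for the $N\times N$ square grid with interior thresholds three. The boundary thresholds are arbitrary, because Propositions 2 and 3 can be applied to the interior.

Since our reduction uses only faces, it also transfers semidefinite lower bounds. A 2026 preprint of OpenAI, summarized in [18, Section 1.5], gives the bound $2^{\Omega(m)}$ for semidefinite formulations of the perfect matching polytope. Granting that result, Theorem 2 and Corollary 1 hold for semidefinite formulations too. Nothing else in this paper depends on it.

## 4 | FACETS IN THE SPACE OF THE NODE VARIABLES

Section 3 leaves room for a description like that of the matching polytope, with exponentially many inequalities but small coefficients. We now rule this out. The idea is to simulate some edges of a matching instance without giving them variables. This forces linear relations among the slacks of a facet.

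### 4.1 | Hiding the edges of a hexagon

Let $p_1,\dots,p_6$ be distinct nodes of a graph $J$. To *attach a ring*, add a 6-cycle $z_1,\dots,z_6$ and the six edges $z_ip_i$. Call the resulting graph $J^+$. Call $X\subseteq\{1,\dots,6\}$ *good* if it is the set of nodes covered by a matching with at most two edges in the cycle $1,2,\dots,6$. That matching is then unique.

**Proposition 5.** *Let $F$ be a face of $P(J)$ such that $J-S$ is a tree for every vertex $S$ of $F$. Then $P(J^+)$ has a face whose vertices correspond bijectively, by restriction, to those vertices $S$ of $F$ for which $\{i:p_i\in S\}$ is good. On this face the new coordinates are affine functions of the old ones, and every vertex leaves a tree in $J^+$.*

*Proof.* The points of $P(J^+)$ whose restrictions lie in $F$ form a face. Impose, in order,

$$x(z_1)=x(z_3)=x(z_5)=0, \tag{6}$$

$$x(p_1)+x(p_3)+x(p_5)+x(z_2)+x(z_4)+x(z_6)=3, \tag{7}$$

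$$x(p_i)+x(z_i)=1\quad\text{for } i=2,4,6. \tag{8}$$

Ignore the edges $z_ip_i$ with $i$ even, and contract the tree $J-S$ to a hub. View the hub and $z_1,z_3,z_5$ as the nodes of a $K_4$. For odd $i$, selecting $p_i$ deletes the spoke to $z_i$. For even $i$, selecting $z_i$ deletes the rim edge through $z_i$.

A feedback vertex set must delete at least three of these six edges, so (7) defines a face. On that face the three remaining edges form a spanning tree. Each ignored edge must therefore lose an end, so (8) defines a face as well.

Let $X=\{i:p_i\in S\}$. Under (8), the remaining spokes are indexed by the odd numbers outside $X$, and the remaining rim edges by the even numbers in $X$. Equation (7) says that $X$ has equally many odd and even elements, say $s$ of each. The remaining edges always form a spanning tree if $s=0$ or $s=2$, and never if $s=3$. If $s=1$, they do so exactly when the two elements of $X$ are cyclically consecutive. These are precisely the good sets. ■

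### 4.2 | Facets with exponentially large coefficients

The polytope $P(G)$ is full-dimensional, since $V$ and all sets $V\setminus\{i\}$ are feedback vertex sets. Each facet thus has a unique inequality up to scaling. We say that a facet *requires coefficient $B$* if every form $\alpha^Tx\ge\beta$ of its inequality with integral $\alpha$ has $\max_i|\alpha_i|\ge B$.

**Theorem 3.**

(a) *There is an infinite family of planar cubic graphs of bounded treewidth whose polytopes, with all thresholds two, have a facet requiring coefficient $2^{\Omega(n)}$.*

(b) *Every instance as in Theorem 2 with sufficiently large treewidth $w$ has a facet requiring coefficient $2^{\Omega(w)}$.*

*Proof.* **The matching instance.** Fix $k\ge3$. Take disjoint layers $L_0,\dots,L_k$, where $L_0$ and $L_k$ have 11 nodes and the others have 10. Form $H^+$ by joining two nodes whenever their layer indices differ by at most two.

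For $t=2,\dots,k-1$, choose node-disjoint 6-cycles $C_t=(v_1,\dots,v_6)$ with

$$v_1,v_2\in L_{t-2},\qquad v_3,v_6\in L_t,\qquad v_4,v_5\in L_{t+1}.$$

The edges of these hexagons are *hidden*. Let $H$ be $H^+$ without the hidden edges. Nodes on no hexagon are *spare*, and each layer has at least four of them. A perfect matching of $H^+$ is *admissible* if it uses at most two edges of each hexagon.

**The target set instance.** For $t=0,\dots,k$, let group $t$ consist of the nodes of $C_t$ in cyclic order, if $C_t$ exists, followed by the spare nodes of $L_t$. Number the nodes of $H$ group by group. Adjacent nodes lie in groups at most five apart. For $j$ in group $t$, let $h(j)$ be the last node of group $\min\{t+5,k\}$.

Obtain $J_k$ from $J(H,h)$ by attaching a ring to the six terminals of each hexagon. These terminals lie in consecutive columns that end in a common row $i$. The ring can therefore be drawn below them, as a rectangle between heights $4i+2$ and $4i+3$. So $J_k$ is a minor of a grid of side $O(k)$, and all its degrees are two or three.

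Each row, together with the rings attached to it, has $O(1)$ nodes and is adjacent only to the neighboring rows. Hence $J_k$ has $O(k)$ nodes and bounded treewidth.

Let $G$ be any graph containing an induced subdivision of $J_k$. Apply Proposition 2 and Theorem 1, apply Proposition 5 once for each ring, and set $x(p_j)=0$ for all spare $j$. We obtain a face $F$ of $P(G)$ whose vertices $x^M$ correspond bijectively to the admissible matchings $M$. Moreover, $x^M$ is an affine function of the incidence vector of $M\cap E(H)$.

**A smaller face.** For $t=1,\dots,k$, let $D_t$ be the cut of $H^+$ separating $L_0\cup\dots\cup L_{t-1}$ from the other layers. Both sides are odd, so every perfect matching meets $D_t$. Call a perfect matching *thin* if it meets each $D_t$ exactly once.

Any set of disjoint edges between layers that meets each cut once leaves an even number of nodes uncovered in each layer. Pairing those nodes arbitrarily within the layers gives a thin matching. Thin matchings are admissible, because each of the two perfect matchings of $C_t$,

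$$A_t=\{v_1v_2,v_3v_4,v_5v_6\},\qquad B_t=\{v_2v_3,v_4v_5,v_6v_1\},$$

meets some cut twice.

Let $\phi_1=\phi_2=1,\phi_3=2,\dots$ be the Fibonacci numbers. Give each edge $e$ the length $\lambda(e)=\sum_{t:e\in D_t}\phi_t$. The shortest perfect matchings are exactly the thin ones, and

$$\lambda(A_t)=2\phi_{t+1}=2(\phi_{t-1}+\phi_t)=\lambda(B_t).$$

Since the alternating sum around each hexagon vanishes, there are numbers $\rho_v$ with $\lambda(uv)=\rho_u+\rho_v$ on all hidden edges. For a perfect matching $M$, it follows that

$$\lambda(M)=\sum_v\rho_v+\sum_{uv\in M\cap E(H)}\bigl(\lambda(uv)-\rho_u-\rho_v\bigr).$$

By property 1 of Theorem 1, this is an affine function of $x^M$. So the thin matchings give the vertices of a nonempty face $F'$ of $P(G)$.

For each $t$, choose a perfect matching $M_t$ that meets $D_t$ three times and every other cut once, and whose edges between layers all join spare nodes of consecutive layers. Four spare nodes per layer suffice for this, and $M_t$ is admissible. Every proper face is the intersection of the facets containing it. Hence some facet $\alpha^Tx\ge\beta$ contains $F'$ but not $x^{M_1}$. Take any scaling with $\alpha$ integral. Then $\beta$ is integral too.

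**The slacks of this facet.** For admissible $M$, write

$$\sigma(M)=\alpha^Tx^M-\beta=\gamma(M)-\gamma_0,$$

where $\gamma$ is an edge weighting that vanishes on hidden edges. We know that $\sigma$ vanishes on thin matchings.

Any two disjoint edges inside a layer belong to a thin matching, and pairing their four ends differently gives another thin matching. Thus

$$\gamma(uv)+\gamma(u'v')=\gamma(uu')+\gamma(vv')$$

for any four distinct nodes of a layer. Consequently $\pi_u=\tfrac12\bigl(\gamma(uv)+\gamma(uv')-\gamma(vv')\bigr)$ does not depend on the choice of two other nodes $v,v'$ in the layer of $u$. The weighting $\gamma'(uv)=\gamma(uv)-\pi_u-\pi_v$ then vanishes inside layers. On perfect matchings it differs from $\gamma$ by a constant.

Two edges between the same pair of layers can be completed to thin matchings using the same remaining edges between layers. They therefore have the same $\gamma'$-weight. Let $\eta_t$ be the weight of the edges between $L_{t-1}$ and $L_t$. Comparing a thin matching that skips only $L_{t-1}$ with one that skips no layer shows that edges between $L_{t-2}$ and $L_t$ have weight $\eta_{t-1}+\eta_t$. Comparing $M_t$ with the latter matching gives $\sigma(M_t)=2\eta_t$.

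Now $\gamma(A_t)=\gamma(B_t)=0$, and $A_t$ and $B_t$ cover the same nodes. Hence $\gamma'(A_t)=\gamma'(B_t)$, which says that

$$\sigma(M_{t+1})=\sigma(M_t)+\sigma(M_{t-1})\qquad(2\le t\le k-1).$$

Since $\sigma(M_1)\ge1$ and $\sigma(M_2)\ge0$, we get $\sigma(M_k)\ge\phi_{k-2}$. The point $x^{M_k}$ differs from a vertex of $F'$ in at most $|V(J_k)|=O(k)$ coordinates. Therefore

$$\max_i|\alpha_i|\ge \frac{\phi_{k-2}}{|V(J_k)|}=2^{\Omega(k)}.$$

For (a), let $G$ be the cubic completion of $J_k$. For (b), apply Proposition 3 with $k=\Omega(w)$. ■

By Proposition 4, the graphs in part (a) have tight extended formulations of linear size. Thus the step taken in [20] from a linear-size formulation to a projection with small coefficients can fail even when such a formulation exists.

## 5 | THE WTSS PROBLEM ON OTHER GRAPHS

Theorem 2 assumes planarity, the absence of triangles, and thresholds $\deg(i)-1$. We consider these in turn.

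**Proposition 6.** *If $G$ is a triangle-free cubic graph of treewidth $w$, planar or not, then $\operatorname{xc}(P(G))\ge2^{\Omega(w^{1/10})}$.*

*Proof.* Korhonen [13] proved that, for fixed maximum degree, treewidth at least a constant times $N^{10}$ forces the $N\times N$ grid as an induced minor. Appendix A uses planarity only to obtain such a grid, possibly with diagonals. The rest of the proof of the lower bound in Theorem 2 is unchanged. ■

Replacing each node of a planar cubic graph by a triangle preserves planarity and does not decrease treewidth. The next result therefore shows that the condition on triangles cannot be dropped. Its integrality part also follows from the work of Ding and Zang [7]; we give a direct proof.

**Proposition 7.** *If the nodes of a cubic graph $G$ can be partitioned into triangles, then $\operatorname{xc}(P(G))=O(n^2)$.*

*Proof.* Fix weights $b\ge0$. Let $m_T$ be a lightest node of each triangle $T$ of the partition, and let $S_0$ be the set of these nodes. Put $b'_v=b_v-b_{m_T}$ for $v\in T$.

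The graph $G-S_0$ has maximum degree two. On each of its cycles $Z$, choose a node $v_Z$ minimizing $b'$, and select it in place of the node $m_T$ of its triangle. Different cycles meet different triangles. Call the resulting set $S$.

The graph $G-S$ also has maximum degree two, so any cycle in it is a whole component. Such a cycle must contain a node $m_T$ that was replaced by some $v_Z$. It then contains the path $Z-v_Z$, which begins at the third node of $T$. But the other end of this path has lost two neighbors, namely $v_Z$ and a node of its own triangle. This contradiction shows that $S$ is a feedback vertex set.

Give each triangle $T$ the dual value $b_{m_T}$ and each cycle $Z$ the dual value $b'_{v_Z}$. This is a feasible cycle packing of value $b(S)$. By duality and upward closure, $P(G)$ is described by $0\le x\le1$ and the inequalities $\sum_{i\in Z}x_i\ge1$ for all cycles $Z$ of $G$.

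The inequalities for cycles through an edge $uv$ can be expressed by shortest path potentials. Require $\pi_u=x_u$, $\pi_v\ge1$, and $\pi_j\le\pi_i+x_j$ for both orientations of every other edge $ij$. Using separate potentials for each edge $uv$ gives size $O(n^2)$. ■

Finally, threshold two behaves differently on the square grid than on the hexagonal grid.

**Proposition 8.** *For $N\ge2$, the $N\times N$ square grid with all thresholds two has a tight formulation of size $O(n^4)$, where $n=N^2$.*

*Proof.* We use the rectangle process of bootstrap percolation [2, 11]. Start with the selected nodes as one-node rectangles. While two rectangles are at distance at most two, replace them by the smallest rectangle containing both. The final rectangles cover exactly the nodes that become active.

Call $(R;R',R'')$ a *rule* if $R'$ and $R''$ merge to $R$ in this way and both are proper subsets of $R$. A *derivation* repeatedly expands the whole grid by rules until only single nodes remain. The leaves of any derivation form a target set. Conversely, every target set contains the leaves of a derivation with no repeated leaf: run the process, and whenever a merge returns one of its two inputs, discard the other.

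Introduce a nonnegative variable for each of the $O(n^4)$ rules. Let $\mathrm{out}(R)$ be the total value of the rules expanding $R$. Let $\mathrm{in}(R)$ be the total value of the rules having $R$ as one of their two parts, and put $\mathrm{in}(V)=1$. Require $\mathrm{out}(R)=\mathrm{in}(R)$ when $|R|>1$, and $\mathrm{in}(\{v\})\le x_v\le1$ for each node $v$.

Every target set extends to a solution. Given a solution, expand rectangles at random, with probabilities proportional to the variables. By induction on decreasing area, the expected number of occurrences of $R$ is $\mathrm{in}(R)$. So $x$ dominates a convex combination of target sets and lies in $P(G,g)$. ■

## 6 | CONCLUSIONS

The three properties that Raghavan and Zhang established for trees and cycles separate already at degree three. With threshold two on planar cubic graphs, optimization remains polynomial, but tight formulations can need size $2^{\Omega(\sqrt n)}$ and facets can need coefficients $2^{\Omega(n)}$. For triangle-free planar graphs with thresholds $\deg(i)-1$, logarithmic treewidth is the exact limit of tight and compact formulations.

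We leave two questions open. One is to find the parameter that replaces treewidth when triangles are allowed. The largest treewidth of a triangle-free induced subgraph is a natural candidate. The other is whether nonplanar cubic graphs with threshold two can require formulations of size $2^{\Omega(n)}$.

## APPENDIX A: PROOF OF PROPOSITION 3

*Proof.* Let $\Gamma_t$ be the $t\times t$ grid with parallel diagonals added, one in each square, and with one corner joined to all boundary nodes. Fomin et al. [10] proved that every connected planar graph of treewidth at least a constant times $t$ can be contracted to $\Gamma_t$. Apply this with $t=6N$ to a component of largest treewidth of the given graph $G$. We use only that the grid edges are present, and that adjacent interior points differ by at most one in each coordinate.

Represent the node $(a,b)$ of the $N\times N$ grid by the $3\times3$ *patch* centered at $(6a-3,6b-3)$. Represent each grid edge by a *connector*, consisting of the three points between the two patches on the line through their centers. No two patches are adjacent, and no two connectors are adjacent. Each end of a connector is adjacent to just one patch, and its middle point to none.

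Fix a minor model of $J$ in the $N\times N$ grid. For a node $v$ of $J$, take the patches and connectors within its branch set. For an edge $e$ of $J$, take one connector that represents it. Undoing the contractions gives disjoint connected sets $X_v$ and $Y_e$ in $G$. The only adjacent pairs of sets are $X_v,Y_e$ with $v\in e$.

For each edge $e=uv$, choose a shortest path from $X_u$ to $X_v$ through $Y_e$. Its inner nodes $y_1,\dots,y_s$ induce a path with $s\ge3$. Among them, only $y_1$ has a neighbor in $X_u$ and only $y_s$ has a neighbor in $X_v$. Put $q_e=y_2$, add $y_1$ to $X_u$, and add $y_3,\dots,y_s$ to $X_v$. The enlarged sets are connected and pairwise nonadjacent. The node $q_e$ has exactly one neighbor in each of $X_u$ and $X_v$, and none in the other enlarged sets.

For each $v$, choose an inclusion-minimal $Z_v\subseteq X_v$ such that

$$T_v=G[Z_v\cup\{q_e:e\ni v\}]$$

is connected. The nodes $q_e$ have degree one in $T_v$. By minimality, deleting any node of $Z_v$ disconnects $T_v$, and every resulting component contains some $q_e$.

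Suppose that $T_v$ has a block $B$ with at least three nodes. All its nodes lie in $Z_v$, and each separates a different $q_e$ from the rest of $B$. There are at most three nodes $q_e$ in $T_v$, so $B$ is a triangle, a contradiction.

Hence $T_v$ is a tree whose leaves are exactly its two or three nodes $q_e$. It is therefore a path or a subdivided claw. The union of the trees $T_v$ is an induced subdivision of $J$. ■

## APPENDIX B: PROOF OF PROPOSITION 4

*Proof.* We combine the planar dynamic programming method of [8] with the conversion of dynamic programs into formulations in [15].

Deleting bridges does not change $P(G)$, and $P(G)$ is the product of the polytopes of the components. An isolated node contributes the interval $[0,1]$. So assume that $G$ is connected and bridgeless, with at least one edge.

The branchwidth of $G$ is at most $w+1$, so $G$ has a sphere cut decomposition of at most that width [8, 16, 22]. This is a tree with inner degrees three whose leaves are the edges of $G$. Each tree edge $a$ splits $E$ into two parts. The set $B_a$ of nodes incident with both parts has at most $w+1$ elements, and the parts are separated by a simple closed curve that meets the drawing exactly in $B_a$.

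Root the tree by subdividing an edge. Let $G_a$ be the subgraph formed by the edges of $G$ below $a$. For a feedback vertex set $S$ of $G_a$, its *state* consists of $S\cap B_a$ and the partition of $B_a\setminus S$ by the components of $G_a-S$. The partition is noncrossing along the curve. Hence there are at most $2^{w+1}4^{w+1}=8^{w+1}$ states.

A *configuration* at a leaf specifies which ends of its edge are selected. A configuration at an inner tree node, with child edges $a'$ and $a''$, is a pair of states satisfying two conditions:

1. They select the same nodes of $B_{a'}\cap B_{a''}$.
2. The bipartite multigraph on the classes of the two partitions, with one edge for each common unselected node, is a forest.

The second condition says exactly that the union of the two underlying forests is a forest. A configuration determines the state on the parent edge. By induction from the leaves, choices of configurations that agree on every tree edge correspond exactly to feedback vertex sets of $G$.

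Introduce a nonnegative variable for each configuration, and require the variables at each tree node to sum to one. For each tree edge and each state, require both ends to give that state the same total value. Let $x_v$ be the total value of the configurations selecting $v$ at one fixed leaf whose edge contains $v$.

Every feedback vertex set gives a solution. Conversely, given a solution, sample a configuration at the root. Then sample at each child, conditionally on the state of its parent edge. This produces a random feedback vertex set whose expected incidence vector is $x$. The formulation is therefore tight, and its size is $O(64^{w+1}|E|)=2^{O(w)}n$. ■
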